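# Sketched Ridge Regression with Sparse Oblivious Sketches: Sharp Bounds for Model Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the worst-case error of model averaging for matrix ridge regression with a sparse oblivious sketch. Wang, Gittens, and Mahoney proved that the average of $g$ sketched solutions, with sketch size $s$ and $d$ features, has relative excess objective $\tilde O(d/(sg)+d^2/s^2)$. Averaging does not reduce the second term, the *error floor*. Later work lowered the floor for unregularized least squares to $\tilde O(d^3/s^3)$ and, with a data-dependent sparse sketch, to $\tilde O(d/s^2)$.

We analyze a stack of $k$ CountSketch matrices, rescaled by one scalar. Let $d_\gamma\le d$ be the effective dimension. If $s\gtrsim d_\gamma$ and $k\gtrsim\log(sg)$, the relative excess objective of the averaged classical sketch is
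$$O\Big(\frac{d_\gamma}{sg}+\frac1{s^2}+\frac{d_\gamma^2}{k^4s^2}\Big).$$
An analogous bound holds for Hessian sketch, and each machine can compute the scalar from its own sketch. A lower bound shows that no fixed choice of the scalar improves any of the three terms.

**Keywords:** Randomized Linear Algebra, Sparse Embeddings, Ridge Regression, Model Averaging

## 1 Introduction

Given features $X\in\mathbb R^{n\times d}$, responses $Y\in\mathbb R^{n\times m}$, and $\gamma\ge0$, matrix ridge regression (MRR) asks for the minimizer $W^\star$ of
$$f(W)=\tfrac1n\|XW-Y\|_F^2+\gamma\|W\|_F^2 .$$
Least squares regression (LSR) is the case $\gamma=0$. When $n$ is large, the data can be compressed with a random matrix $S\in\mathbb R^{n\times s}$. The **classical sketch** and the **Hessian sketch** with scale $\theta>0$ are
$$W^{\rm c}=(X^TSS^TX+\theta n\gamma I)^\dagger X^TSS^TY,\qquad W^{\rm h}=\theta\,(X^TSS^TX+\theta n\gamma I)^\dagger X^TY. \tag{1}$$
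These are the usual estimators for the sketching matrix $S/\sqrt\theta$. **Model averaging** computes (1) for $g$ independent sketches and returns the mean, written $\overline W^{\rm c}$ or $\overline W^{\rm h}$.

Wang, Gittens, and Mahoney (2018, Theorem 7) studied this procedure with $\theta=1$. Their result covers Gaussian projection, leverage score sampling, and the subsampled randomized Hadamard transform (SRHT). It states that, with constant probability,
$$f(\overline W^{\rm c})-f(W^\star)\le\tilde O\Big(\frac{\beta d}{sg}+\frac{\beta^3d^2}{s^2}\Big)f(W^\star),\qquad \beta=\frac{\|X\|_2^2}{\|X\|_2^2+n\gamma}. \tag{2}$$
When $\beta\approx1$, this bound certifies relative error $\epsilon$ only if $s\gtrsim d/\sqrt\epsilon$, however many machines are used. Their argument also does not apply to CountSketch (their Remark 5). We ask how low the floor is when the sketch is sparse and drawn without looking at the data.

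### 1.1 Main Results and Contributions

We use SparseStack, the concatenation of $k$ independent CountSketch matrices. Table 1 compares error floors.

**Table 1.** Bounds on the relative error that remains after averaging.

| Reference | Sketch | Oblivious | Problem | Floor |
|---|---|---|---|---|
| Wang et al. (2018) | Gaussian, SRHT, leverage sampling | first two | MRR | $\tilde O(d^2/s^2)$ |
| Garg et al. (2024) | leverage score sparsified, about $r$ nonzeros per column of $S$ | no | LSR | $\tilde O(d/s^2+d^2/(rs^2))$ |
| Niu et al. (2026) | debiased leverage sampling | no | LSR | $\tilde O(d^3/s^3)$ |
| Niu et al. (2026) | SRHT | yes | LSR | $\tilde O(d/s^2+d^3/s^3)$ |
| **This paper** | SparseStack, $k$ nonzeros per row of $S$ | yes | MRR | $\Theta(1/s^2+d_\gamma^2/(k^4s^2))$ |

- **Upper bounds** (Theorems 1 and 2). The floor falls with the fourth power of the sparsity. It is $O(1/s^2)$, with no dimension factor, once $k\ge\sqrt{d_\gamma}$. For sufficiently incoherent data, logarithmic $k$ already gives this.
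- **Sketch size.** Classical sketch reaches relative error $\epsilon$ with $s=O(d_\gamma+\epsilon^{-1/2})$, $k=O(\epsilon^{-1/4}+\log s)$, and $g=O(1/\epsilon)$. The product $d/\sqrt\epsilon$ required by (2) becomes a sum.
- **No side information** (Theorem 3). Neither leverage scores nor $d_\gamma$ need be known.
- **Lower bounds** (Theorem 4). The bounds are tight for SparseStack. The rescaling is necessary: with $\theta=1$, the floor can be of order $d^2/s^2$ however large $k$ is.

### 1.2 Prior Work

The closest earlier result is that of Garg et al. (2024), which builds on the inversion bias analysis of Dereziński et al. (2021). Their proofs remove one row of $S^TX$ at a time and use the independence of those rows, which SparseStack lacks. Our bound removes a factor $d$ from their leading term, covers regularization, and needs no leverage scores. Their $r$ and our $k$ count different things, so Table 1 does not compare running times.

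Niu et al. (2026) reweight sampled rows. Liu and Schäfer (2026) combine several solves to cancel low-order bias terms. Both obtain higher powers of $d/s$. Such bounds can be smaller than ours for large $s/d$, but they do not tend to zero when $s=O(d)$. For LSR, exact unbiasedness is available from dense Gaussian sketches (see Bartan and Pilanci, 2022) and from data-dependent determinantal sampling (Dereziński et al., 2022).

Several ingredients come from earlier work. Avron et al. (2017) obtained sketch sizes governed by $d_\gamma$. The scale $\theta=1-d_\gamma/s$ is due to Dereziński et al. (2020), who derived it for determinantal sketches. Zhang and Pilanci (2023) and LeJeune et al. (2022) give asymptotic treatments. Estimating the scale from the sketch follows Romanov et al. (2024). SparseStack was introduced by Kane and Nelson (2014) and analyzed as a subspace embedding by Nelson and Nguyen (2013).

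### 1.3 Paper Organization

Section 2 fixes notation and Section 3 states the results. Section 4 gives the structural theorems behind the upper bounds. The appendices contain the full proofs.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_4$ for the $\ell_4$ norm of a vector, and $\|\cdot\|_{L^q}$ for norms of random variables. The letter $C$ and the symbols $\lesssim$, $\gtrsim$, $O$ refer to absolute constants.

Assume that $X\neq0$ and that $H=X^TX+n\gamma I$ is nonsingular. Set
$$A=XH^{-1/2},\qquad \Lambda=I-A^TA=n\gamma H^{-1}.$$
Let $a_i^T$ be the rows of $A$. The ridge leverage scores are $\ell_i=\|a_i\|^2\le\|A\|^2=\beta$. Define
$$d_\gamma=\sum_i\ell_i\le\beta d,\qquad \chi=\sum_i\ell_i^2\le d_\gamma\max_i\ell_i\le\beta d_\gamma .$$

**SparseStack.** Let $k$ divide $s$, with $s\ge2k$, and split the $s$ coordinates into $k$ equal blocks. In each block, the row $\mathbf s_i^T$ of $S$ has one nonzero entry $\pm1/\sqrt k$. All positions and signs are uniform and independent. Thus $\|\mathbf s_i\|=1$ and $\mathbb E\,\mathbf s_i\mathbf s_i^T=I/s$. Forming $S^TX$ takes one pass and $O(k\,{\rm nnz}(X))$ operations.

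Our bounds are stated in terms of
$$\delta=\frac1s\Big(1+\frac{\chi}{k^2}\Big)\le\frac1s+\frac{d_\gamma}{k^2s}.$$

## 3 Main Results

Throughout, the $g$ sketches are independent SparseStack matrices, and all randomness comes from them.

### 3.1 Model Averaging: Upper Bounds

**Theorem 1 (Classical Sketch with Model Averaging).** *Let $s\ge Cd_\gamma$ and $\theta=1-d_\gamma/s$. If $k\ge C\log(sg)$, then with probability at least $0.9$,*
$$f(\overline W^{\rm c})-f(W^\star)\le C\Big(\frac{d_\gamma}{sg}+\beta\delta^2\Big)f(W^\star).$$
*If instead $\gamma>0$ and $k\ge C\log\frac{s}{1-\beta}$, the inequality holds in expectation for every $g$.*

**Theorem 2 (Hessian Sketch with Model Averaging).** *Under either set of conditions in Theorem 1, and in the corresponding sense,*
$$f(\overline W^{\rm h})-f(W^\star)\le C\beta\Big(\frac{d_\gamma}{sg}+\beta\delta^2\Big)\Big(\frac{\|Y\|_F^2}{n}-f(W^\star)\Big).$$

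When $d_\gamma\ge1$ we have $\delta\le2\beta d/s$. Up to constants, these bounds are then never worse than Theorems 7 and 8 of Wang et al. (2018). If $\max_i\ell_i\le k^2/d_\gamma$, then $\delta\le2/s$.

### 3.2 Model Averaging: Choosing the Scale

Let $\tilde H=X^TSS^TX$ and
$$\phi(\vartheta)=1-\tfrac1s\operatorname{tr}\big[\tilde H(\tilde H+\vartheta n\gamma I)^\dagger\big].$$
Let $\hat\theta$ be a fixed point of $\phi$ in $[\frac12,1]$, or $\frac12$ if there is none.

**Theorem 3 (Data-Driven Scale).** *Let $s\ge Cd_\gamma$ and $k\ge C\log(sg)$, and let each machine use its own $\hat\theta$ in (1). Then the bounds of Theorems 1 and 2, with $\beta\delta^2$ replaced by $\delta^2$, each hold with probability at least $0.9$.*

### 3.3 Model Averaging: Lower Bounds

**Theorem 4 (Lower Bound).** *Let $k\ge C$, $2\le d\le s/C$, and $g\ge1$. There is a problem with at most $d$ features, $\beta=2/3$, and $\|Y\|_F^2/n=\frac{12}5f(W^\star)$ such that, for every fixed $\theta>0$ and for $\overline W\in\{\overline W^{\rm c},\overline W^{\rm h}\}$,*
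$$\mathbb Ef(\overline W)-f(W^\star)\gtrsim\Big(\frac d{sg}+\frac1{s^2}+\frac{d^2}{k^4s^2}\Big)f(W^\star).$$
*There is also such a problem on which $\theta=1$ gives $\mathbb Ef(\overline W)-f(W^\star)\gtrsim(d/s)^2f(W^\star)$.*

For $k\ge C\log s$, this matches the expectation bounds of Theorems 1 and 2.

## 4 Sketch of Proof

### 4.1 Properties of SparseStack

Let $Z=S^TA$, with row blocks $Z^{(1)},\dots,Z^{(k)}$. Let $\mathcal G$ be the event that
$$Z^TZ-Z^{(j)T}Z^{(j)}+\Lambda\succeq I/10\quad\text{for every }j .$$

**Theorem 5 (Stability).** *For every $p\ge1$ there is a constant $C_p$ such that $\mathbb P(\mathcal G^c)\le N^{-p}$ whenever $N\ge s\ge C_pd_\gamma$ and $k\ge C_p\log N$.*

This is our only use of a subspace embedding theorem. The proof is in Appendix A.

### 4.2 The Error Matrix

Let $\theta=1-d_\gamma/s$. For $\eta\ge0$, define
$$L=\theta\Lambda+\eta I,\qquad M=Z^TZ+L,\qquad Q=M^{-1},\qquad G=QZ^T,\qquad P=I-ZQZ^T,$$
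$$\tau=\operatorname{tr}(P)/s,\qquad \mathcal E=QA^T(SS^T-\theta I).$$
At $\eta=0$, the error of each estimator in (1) is $H^{-1/2}\mathcal E$ applied to a fixed matrix. The parameter $\eta$ is used only in the analysis, to keep $Q$ bounded outside $\mathcal G$.

**Theorem 6 (Error Matrix).** *Suppose that $N\ge s\ge Cd_\gamma$, $k\ge C\log N$, $0\le\eta\le1/s$, and $L\succeq I/N$. Then:*

*(a) $\mathbb E\|\mathcal EB\|_F^2\lesssim(d_\gamma/s)\|B\|_F^2$ for every fixed matrix $B$ with $n$ rows;*

*(b) $\|\mathbb E\,\mathcal E\|\lesssim\sqrt\beta\,\delta$;*

*(c) $\mathbb E(\tau-\theta)^2\lesssim\delta^2$.*

Part (b) is the main step. We compare the sketched problem with the one in which the $i$-th data row is kept unsketched, with weight $\theta$. That problem stays well conditioned even if $\ell_i=1$, and the comparison gives an exact formula for the $i$-th column of $\mathcal E$.

In this formula the first-order terms nearly average out. What remains is controlled by the variance of a quadratic form in $\mathbf s_i$. Informally, row $j$ contributes about $\ell_j^2\,\mathbb E(\mathbf s_i^T\mathbf s_j)^4\approx\ell_j^2\big(\frac1{s^2}+\frac1{k^2s}\big)$ to that variance, which explains the form of $\delta$.

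Appendix B proves Theorem 6, and Appendix C deduces Theorems 1–3. Appendix D proves Theorem 4.

## 5 Conclusions

For SparseStack with at least logarithmic sparsity, the worst-case relative error of model averaging has order $d_\gamma/(sg)+1/s^2+d_\gamma^2/(k^4s^2)$. At sketch size $\Theta(d_\gamma)$, averaging therefore keeps helping until $g$ is of order $\min\{k^4,d_\gamma^2\}$. Our upper bounds do not cover a single CountSketch ($k=1$). Our lower bound concerns the estimators (1) with SparseStack, and does not restrict other estimators or sketches.

## Appendix A. Properties of SparseStack: Proofs

### A.1 Moment Bounds

Let $\mathbf x$ be an independent copy of a row of $S$. For a fixed vector $u$ and a fixed matrix $B$,
$$\frac{\|u\|_4^4}{ks}\le\mathbb E(u^T\mathbf x)^4\le\frac{\|u\|_4^4}{ks}+\frac{3\|u\|^4}{s^2}, \tag{3}$$
$$\mathbb E\|S^TB\|_F^8\lesssim\|B\|_F^8,\qquad \mathbb E\|(S^TB)^{(j)}\|_F^8\lesssim k^{-4}\|B\|_F^8, \tag{4}$$
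$$\mathbb E\|A^T(SS^T-I)B\|_F^2\le2d_\gamma\|B\|_F^2/s. \tag{5}$$

For (3), expand the fourth power of a sum of $k$ independent symmetric terms. For (4), condition on the positions and apply the Khintchine–Kahane inequality. The conditional second moments are exactly $\|B\|_F^2$ and $\|B\|_F^2/k$. For (5), the diagonal of $SS^T-I$ vanishes, and the entries above it are centered and uncorrelated with variance $1/s$.

### A.2 Proof of Theorem 5

We use the following result.

**Lemma 7 (Heidary, 2026, Proposition 2.2 and Section 7).** *If $U$ has $r$ orthonormal columns and $q\ge1$ is an integer, then*
$$\mathbb E\|U^TSS^TU-I\|^{2q}\le r\Big[C\Big(\sqrt{\tfrac{r+q}s}+\tfrac{r+q}s+\tfrac qk\Big)\Big]^{2q}.$$
*Hence, for $0<\pi<1/2$, we have $\mathbb P(\|U^TSS^TU-I\|>\frac12)\le\pi$ if $s\ge C(r+\log\frac1\pi)$ and $k\ge C\log\frac r\pi$.*

Lemma 7 is from a preprint. Chenakkod et al. (2025) prove the same probability bound for $k\ge C\log^3(r/\pi)$. Using their theorem instead cubes the logarithms in our conditions on $k$ and changes nothing else.

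We pass from rank to effective dimension by a splitting argument in the style of Cohen et al. (2016). Fix $j$. Delete block $j$ from $S$ and multiply by $\sqrt{k/(k-1)}$. This gives a SparseStack matrix $S'$ of size at least $s/2$.

Let $r=\lceil2d_\gamma\rceil$. Group the singular values of $A$, in decreasing order, into groups of $r$, the last possibly shorter. Write $A=\sum_{t\ge0}A_t$ accordingly, with $A_t=U_t\Sigma_tV_t^T$. Then $\sum_{t\ge1}\|A_t\|^2\le d_\gamma/r\le\frac12$.

Let $\mathcal B_t$ be the event $\|U_t^TS'S'^TU_t-I\|>\frac12$. For large $C_p$, Lemma 7 gives $\mathbb P(\mathcal B_t)\le\pi:=N^{-2p-C}$. With $\tilde A=A-A_0$,
$$\|S'^T\tilde A\|^2\le\sum_{t\ge1}\|A_t\|^2\|S'^TU_t\|^2\le\tfrac34+\sum_{t\ge1}\|A_t\|^2\|S'^TU_t\|_F^2\,1_{\mathcal B_t}.$$
By (4), the last sum has mean $O(r\sqrt\pi)$. So, with probability $1-O(r\sqrt\pi)$, we have $\|S'^T\tilde A\|\le1$ and $\mathcal B_0$ does not occur.

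On this event, take any $v$ and put $\tilde v=v-V_0V_0^Tv$. Then $\|\tilde Av\|^2\le\frac12\|\tilde v\|^2\le v^T\Lambda v$, and
$$\|A_0v\|^2\le2\|S'^TA_0v\|^2\le4\|S'^TAv\|^2+4\|\tilde v\|^2 .$$
Therefore
$$\|v\|^2=\|A_0v\|^2+\|\tilde Av\|^2+v^T\Lambda v\le8\big(\|Zv\|^2-\|Z^{(j)}v\|^2\big)+10\,v^T\Lambda v .$$
Since $k,r\le N$, a union bound over $j$ completes the proof. ∎

## Appendix B. The Error Matrix: Proofs

### B.1 Conventions and Proof of Theorem 6(a)

We may assume $\theta\ge15/16$. Let $\Gamma=1+\|Q\|$. Then $\Gamma\le12$ on $\mathcal G$, and $\Gamma\le2N$ always. Write $U\prec V$ if $|U|\le C\Gamma^CV$ holds surely.

We apply Theorem 5 with a large absolute constant $p$. This gives a **truncation rule**: for deterministic $t$,
$$U\prec V\ \text{ and }\ U\prec t\quad\Longrightarrow\quad\|U\|_*\lesssim\|V\|_*+t/s^2 . \tag{6}$$
Here $\|\cdot\|_*$ is any monotone norm dominated by the $L^8$ norm, which covers every norm of random variables used below. Indeed, $|U|\lesssim V+N^Ct\,1_{\mathcal G^c}$. In particular, $U\prec t$ implies $\|U\|_{L^8}\lesssim t$.

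For part (a), let $V=\|A^T(SS^T-\theta I)B\|_F$, so that $\|\mathcal EB\|_F\le\Gamma V$. By (5) and $1-\theta=d_\gamma/s$, we have $\mathbb EV^2\lesssim d_\gamma\|B\|_F^2/s$. By (4), $\mathbb EV^4\lesssim d_\gamma^2\|B\|_F^4$. Use the first bound on $\mathcal G$, and the second with Cauchy–Schwarz on $\mathcal G^c$. ∎

### B.2 Leaving One Row Unsketched

Fix $i$, and write $a=a_i$ and $\ell=\ell_i$. Set
$$Z_i=Z-\mathbf s_ia^T,\qquad L_i=L+\theta aa^T .$$
Define $M_i,Q_i,G_i,P_i,\tau_i$ from $(Z_i,L_i)$ as in Section 4.2. None of these depends on $\mathbf s_i$. We write $\mathbb E_i$ for expectation over $\mathbf s_i$ alone. Note that $0\preceq P,P_i\preceq I$ and $G_iG_i^T\preceq Q_i$.

The inequality $\|u+u'\|^2\le2\|u\|^2+2\|u'\|^2$ and the bound $aa^T\preceq\|Q\|M$ give
$$\tfrac13M\preceq M_i\preceq3\Gamma M . \tag{7}$$
In particular $\|Q_i\|\prec1$. Define
$$\alpha=a^TQ_ia,\quad w=G_i^Ta,\quad h=P_i\mathbf s_i,\quad b=\mathbf s_i^Tw,\quad \xi=\mathbf s_i^Th-\theta,\quad D=(1+b)^2+\alpha\xi .$$
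Then $b^2\le\|w\|^2\le\alpha\le1/\theta$, $\alpha\prec\ell$, $\|h\|\le1$, $|\xi|\le1$, and $|D-1|\lesssim|b|+|\xi|$.

**Lemma 8.** *We have $(3\Gamma)^{-2}\le D\le9$, and*
$$\mathcal Ee_i=\frac{\xi Q_ia+(1+b)G_i\mathbf s_i}{D},\qquad Qa=\frac{(1+b)Q_ia-\alpha G_i\mathbf s_i}{D}, \tag{8}$$
$$Q_i-Q=(\mathcal Ee_i)(Q_ia)^T+(Qa)(G_i\mathbf s_i)^T, \tag{9}$$
$$\Delta:=P-P_i=\frac{\xi ww^T-(1+b)(wh^T+hw^T)-\alpha hh^T}{D}. \tag{10}$$

*Proof.* We use the standard linearization
$$K=\begin{pmatrix}L&Z^T\\Z&-I\end{pmatrix},\qquad K^{-1}=\begin{pmatrix}Q&G\\G^T&-P\end{pmatrix},$$
and define $K_i$ likewise. Then $K=K_i+U\Xi U^T$, where
$$U=\begin{pmatrix}a&0\\0&\mathbf s_i\end{pmatrix},\qquad \Xi=\begin{pmatrix}-\theta&1\\1&0\end{pmatrix},\qquad J:=\Xi^{-1}+U^TK_i^{-1}U=\begin{pmatrix}\alpha&1+b\\1+b&-\xi\end{pmatrix}.$$
The determinant lemma gives $\det M/\det M_i=\det\Xi\,\det J=D$. Since $M-M_i$ has rank at most two, (7) gives the bounds on $D$.

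Woodbury's formula gives
$$K^{-1}U\Xi=K_i^{-1}UJ^{-1},\qquad K_i^{-1}-K^{-1}=K_i^{-1}UJ^{-1}U^TK_i^{-1}.$$
The top block row of the first identity is (8), because $\mathcal Ee_i=G\mathbf s_i-\theta Qa$. The diagonal blocks of the second are (9) and (10). ∎

### B.3 Fluctuation Bounds

Let $\kappa=1/s^2+1/(k^2s)$. Then $\kappa\le2\delta$ and $\chi\kappa\le\delta$. For a function $F$ of $S$ and the independent row $\mathbf x$, define the mixed norm
$$\|F\|_\circ=\big(\mathbb E_S(\mathbb E_{\mathbf x}F^2)^2\big)^{1/4}.$$

**Lemma 9.** *Let $v$ be a fixed unit vector. Let $u$ be one of $h$, $P_ih$, $G_i^Tv$, $P_iG_i^Tv$. Then $\|(u^T\mathbf x)^2\|_\circ\lesssim\sqrt\kappa$.*

*Proof.* In each case $\|u\|\prec1$. By (3), it suffices to show that $\|u\|_4^4$ has $L^2$ norm $O(1/k)$.

In the first two cases $u=B\mathbf s_i$, where $\|B\|\le1$ and $B$ is independent of $\mathbf s_i$. Condition on $B$ and on the support $\mathcal I$ of $\mathbf s_i$. The numbers $\rho_t=\sum_{j\in\mathcal I}B_{tj}^2$ satisfy $\rho_t\le1$ and $\sum_t\rho_t\le k$. Khintchine's inequality gives $\|u_t^4\|_{L^2}\lesssim\rho_t^2/k^2$, and these bounds sum to $O(1/k)$.

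In the other two cases, $u=Z_iQ_iv$ or $u=Z_iQ_iL_iQ_iv$. Let $V$ be block $j$ of $Z_i$, and let $\tilde Q=(M_i-V^TV)^{-1}$, which is independent of $V$. The argument for (7) shows that $\|\tilde Q\|\lesssim1$ on $\mathcal G$. Also $\|\tilde Q\|\le N$ always. We have
$$VQ_i=(I+V\tilde QV^T)^{-1}V\tilde Q,\qquad Q_i=\tilde Q-Q_iV^TV\tilde Q,\qquad VQ_iL_iQ_iV^T\preceq I .$$
In both cases these imply that block $j$ of $u$ satisfies
$$\|u^{(j)}\|\le\|V\tilde Qv\|+\|V\tilde QL_i\tilde Qv\| .$$
Applying (4) conditionally on $\tilde Q$ gives $\mathbb E\|u^{(j)}\|^8\lesssim k^{-4}$. The claim follows from $\|u\|_4^4\le\sum_j\|u^{(j)}\|^4$. ∎

For $r=1,2$, let $\mu_r=\mathbb E\operatorname{tr}(P^r)/s$.

**Lemma 10.** *For $r=1,2$ and every $i$, $\ \|\mathbf x^TP_i^r\mathbf x-\mu_r\|_\circ^2\lesssim\delta$.*

*Proof.* The law of $P$ is invariant under conjugation by signed permutations that preserve the block partition. Hence $\mathbb EP^r=\mu_rI$. Since $\|\mathbf x\|=1$, the function $F=\mathbf x^TP^r\mathbf x$ has $\mathbb E_SF=\mu_r$ for every $\mathbf x$.

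View $F$ as a random element of the Hilbert space $L^2(\mathbf x)$, and reveal the rows of $S$ in order. The martingale differences $\mathsf d_i$ satisfy the Burkholder–Rosenthal inequality (Pinelis, 1994):
$$\mathbb E\Big\|\sum_i\mathsf d_i\Big\|^4\lesssim\mathbb E\Big(\sum_i\mathbb E\big[\|\mathsf d_i\|^2\mid\mathcal F_{i-1}\big]\Big)^2+\sum_i\mathbb E\|\mathsf d_i\|^4 .$$
Put $\Phi_i=\mathbf x^T(P^r-P_i^r)\mathbf x$. Then $\mathsf d_i=\mathbb E[\Phi_i\mid\mathcal F_i]-\mathbb E[\Phi_i\mid\mathcal F_{i-1}]$. The inequalities of Jensen and Minkowski give
$$\|F-\mu_r\|_\circ^2\lesssim\sum_i\|\mathbb E_i\mathbb E_{\mathbf x}\Phi_i^2\|_{L^2}+\Big(\sum_i\|\Phi_i\|_\circ^4\Big)^{1/2}. \tag{11}$$

Let $\omega^2=(\mathbf x^Tw)^2+(\mathbf x^TP_iw)^2$ and $\zeta^2=(\mathbf x^Th)^2+(\mathbf x^TP_ih)^2$, with $\omega,\zeta\ge0$. For $r=1$ we have $\Phi_i=\mathbf x^T\Delta\mathbf x$. For $r=2$ we have $\Phi_i=2(P_i\mathbf x)^T\Delta\mathbf x+\|\Delta\mathbf x\|^2$. In both cases (10) yields
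$$\Phi_i\prec\omega^2+\omega\zeta+\ell\zeta^2\prec\sqrt\ell .$$
Lemma 9 gives $\|\omega^2\|_\circ\lesssim\ell\sqrt\kappa$ and $\|\zeta^2\|_\circ\lesssim\sqrt\kappa$. By Cauchy–Schwarz and (6), $\|\Phi_i\|_\circ\lesssim\sqrt{\ell\kappa}$.

For the first sum in (11) we treat the cross term more carefully. The variable $\omega$ does not depend on $\mathbf s_i$, while $\mathbb E_i\zeta^2\le2/s$ and $\mathbb E_{\mathbf x}\omega^2\le2\alpha/s$. Therefore
$$\|\mathbb E_i\mathbb E_{\mathbf x}\Phi_i^2\|_{L^2}\lesssim\ell^2\kappa+\ell/s^2 .$$
The right side of (11) is thus $O(\chi\kappa+d_\gamma/s^2+\sqrt\chi\,\kappa)=O(\delta)$. Finally, $\mathbf x^TP_i^r\mathbf x=F-\Phi_i$ and $\|\Phi_i\|_\circ^2\lesssim\delta$. ∎

Set $\bar\delta=\delta+|\mu_1-\theta|$. We show in Section B.4 that $\bar\delta\le2\delta$. The row $\mathbf s_i$ is independent of $P_i$, and $\mathbb E_ib^2\le2/s$. So Lemma 10 implies
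$$\|\mathbb E_i(\xi^2+b^2)\|_{L^2}\lesssim\bar\delta,\qquad \mathbb E(\|h\|^2-\mu_2)^2\lesssim\delta . \tag{12}$$

**Lemma 11.** *We have $\|\tau-\theta\|_{L^2}\lesssim\bar\delta$ and $\|\tau_i-\theta\|_{L^2}\lesssim\bar\delta$ for every $i$.*

*Proof.* By (10),
$$\operatorname{tr}\Delta+\alpha\mu_2\prec|w^Th|+\ell\big(|\xi|+|b|+\big|\|h\|^2-\mu_2\big|\big)\prec\sqrt\ell .$$
Also $\mathbb E_i(w^Th)^2\le\alpha/s$. The quantity $\operatorname{tr}P_i-\alpha\mu_2$ does not depend on $\mathbf s_i$. The Efron–Stein inequality, with (6) and (12), therefore gives
$$\operatorname{Var}(\operatorname{tr}P)\lesssim\sum_i\big(\ell_i/s+\ell_i^2\bar\delta\big)\le1+s\bar\delta\le2s^2\bar\delta^2 .$$
The last step uses $s\bar\delta\ge1$. Since $\mathbb E\tau=\mu_1$, the first claim follows. The matrix $\Delta$ has rank at most two and norm at most one, so $|\tau-\tau_i|\le2/s$. This gives the second claim. ∎

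### B.4 Proof of Theorem 6(b) and (c)

Fix a unit vector $v\in\mathbb R^d$ and set
$$q_i=v^TQ_ia,\qquad z_i=v^TG_iG_i^Ta,\qquad y=v^TG_i\mathbf s_i .$$
By (8), $v^T\mathcal Ee_i=q_i\xi/D+y(1+b)/D$.

**Step 1: one column.** We have $\mathbb E_i\xi=\tau_i-\theta$ and $\xi/D-\xi\prec\xi^2+b^2\prec1$. Since $q_i$ does not depend on $\mathbf s_i$, Lemma 11, (12), and (6) give
$$|\mathbb E[q_i\xi/D]|\le\|q_i\|_{L^2}\,\|\mathbb E_i(\xi/D)\|_{L^2}\lesssim\bar\delta\,\|q_i\|_{L^2}.$$

For the second term, negate $\mathbf s_i$. This preserves the law of $S$, negates $y$ and $b$, and fixes $\alpha$ and $\xi$. Let $D^-=(1-b)^2+\alpha\xi$ and $\Gamma^-$ be the new values of $D$ and $\Gamma$. Averaging over the two signs,
$$\mathbb E\,\frac{y(1+b)}D=-\,\mathbb E\Big[yb\;\frac{1-b^2-\alpha\xi}{DD^-}\Big].$$
Here $DD^-=(1+b^2+\alpha\xi)^2-4b^2=1+O(b^2+\alpha|\xi|)$. The bracketed expression therefore equals $yb+\mathcal R$, where
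$$\mathcal R\prec|yb|\,(b^2+\ell|\xi|)\prec\ell^{3/2}.$$
In this one display $\prec$ is taken with $\Gamma+\Gamma^-$ in place of $\Gamma$. Rule (6) still applies, because $\Gamma^-$ has the law of $\Gamma$.

We have $\mathbb E_i[yb]=z_i/s$. Lemma 9 gives $\|y\|_{L^4}\lesssim\kappa^{1/4}$ and $\|b\|_{L^4}\lesssim\ell^{1/2}\kappa^{1/4}$. By Hölder's inequality and (12), $\mathbb E|\mathcal R|\lesssim\ell^{3/2}(\kappa\bar\delta)^{1/2}$. Altogether,
$$|\mathbb E\,v^T\mathcal Ee_i|\lesssim\bar\delta\,\big(\|q_i\|_{L^2}+\|z_i\|_{L^2}\big)+\ell_i^{3/2}(\kappa\bar\delta)^{1/2}. \tag{13}$$
Since $q_i,z_i\prec\sqrt{\ell_i}$ and $v$ is arbitrary, $\|\mathbb E\,\mathcal Ee_i\|\lesssim\sqrt{\ell_i}\,\bar\delta$. Hence
$$\|\mathbb E\,\mathcal E\|_F\lesssim\sqrt{d_\gamma}\;\bar\delta . \tag{14}$$

**Step 2: summing without a dimension factor.** Let $u$ be a random vector that does not depend on $\mathbf s_i$, with $\|u\|\prec1$. The second identity in (8) gives
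$$u^TQ_ia=D\,u^TQa-b\,u^TQ_ia+\alpha\,u^TG_i\mathbf s_i .$$
The last two terms have conditional second moments $\prec\ell^2/s$. Since $D\le9$,
$$\|u^TQ_ia\|_{L^2}\lesssim\|u^TQa\|_{L^2}+\ell/\sqrt s . \tag{15}$$
Taking $u=v$ and summing over $i$,
$$\sum_i\|q_i\|_{L^2}^2\lesssim\mathbb E\|AQv\|^2+\chi/s\lesssim\beta .$$

Next, $G_iG_i^T=Q_i-Q_iL_iQ_i$. So $z_i=(1-\theta\alpha)q_i-u^TQ_ia$ with $u=LQ_iv$. By (9),
$$u^TQa-v^TQLQa=v^T(Q_i-Q)LQa\prec\sqrt\ell\,|q_i|+\ell|y|\prec\ell .$$
Using (15), (6), and $\|y\|_{L^2}\lesssim s^{-1/2}$, we obtain
$$\sum_i\|z_i\|_{L^2}^2\lesssim\mathbb E\|AQLQv\|^2+\sum_i\|q_i\|_{L^2}^2+\chi/s\lesssim\beta .$$
Finally, $\sum_i\ell_i^3\kappa\le\beta\delta$. Squaring (13), summing over $i$, and maximizing over $v$ gives
$$\|\mathbb E\,\mathcal E\|\lesssim\sqrt\beta\;\bar\delta . \tag{16}$$

**Step 3: identifying the scale.** From the definitions,
$$\mathcal EA=QZ^TZ-\theta QA^TA=I-(\theta+\eta)Q . \tag{17}$$
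Consequently,
$$s(1-\tau)=\operatorname{tr}(QZ^TZ)=d_\gamma+\operatorname{tr}(\mathcal EA\Lambda)-\eta\operatorname{tr}(QA^TA).$$
Take expectations and use $d_\gamma=s(1-\theta)$. By (14), $\|A\Lambda\|_F\le\sqrt{d_\gamma}$, and $\eta\le\delta$, we get
$$|\mu_1-\theta|\lesssim(d_\gamma/s)\,\bar\delta .$$
If $s/d_\gamma$ exceeds a large absolute constant, then $|\mu_1-\theta|\le\bar\delta/2$, and so $\bar\delta\le2\delta$. Part (b) now follows from (16), and part (c) from Lemma 11. ∎

## Appendix C. Upper Bounds for Model Averaging: Proofs

### C.1 Proof of Theorems 1 and 2

For every $W$,
$$n\big(f(W)-f(W^\star)\big)=\|H^{1/2}(W-W^\star)\|_F^2 .$$
For a scale $\vartheta>0$, let $Q^0_\vartheta=(Z^TZ+\vartheta\Lambda)^{-1}$ and $\mathcal E^0_\vartheta=Q^0_\vartheta A^T(SS^T-\vartheta I)$. The inverse exists if $\gamma>0$ or if $\mathcal G$ holds.

The residual $R=Y-XW^\star$ satisfies $X^TR=n\gamma W^\star$. Also $XW^\star=AA^TY$, and $\mathcal E^0_\vartheta A=I-\vartheta Q^0_\vartheta$ as in (17). Hence the estimators with scale $\vartheta$ satisfy
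$$H^{1/2}(W^{\rm c}-W^\star)=\mathcal E^0_\vartheta R,\qquad H^{1/2}(W^{\rm h}-W^\star)=-\mathcal E^0_\vartheta XW^\star .$$
Moreover,
$$\|R\|_F^2\le nf(W^\star),\qquad \|XW^\star\|_F^2\le\beta\|A^TY\|_F^2=\beta\big(\|Y\|_F^2-nf(W^\star)\big).$$
It therefore suffices to bound the average of $g$ independent copies of $\mathcal E^0_\theta B$ for fixed $B$.

By Theorem 6, the average $\overline{\mathcal E}$ of $g$ independent copies of $\mathcal E$ satisfies
$$\mathbb E\|\overline{\mathcal E}B\|_F^2\le\tfrac1g\mathbb E\|\mathcal EB\|_F^2+\|\mathbb E\,\mathcal E\|^2\|B\|_F^2\lesssim\Big(\frac{d_\gamma}{sg}+\beta\delta^2\Big)\|B\|_F^2 . \tag{18}$$

For the bounds in expectation, take $\eta=0$ and $N=s/(1-\beta)$. This is allowed because $\Lambda\succeq(1-\beta)I$. Then $\mathcal E=\mathcal E^0_\theta$, and (18) is the claim.

For the bounds in probability, take $N=sg$ and $\eta=1/N$. With probability at least $0.99$, the event $\mathcal G$ holds for all $g$ sketches. On $\mathcal G$ we have $\mathcal E^0_\theta-\mathcal E=\eta Q^0_\theta\mathcal E$ and $\|Q^0_\theta\|\lesssim1$. Theorem 6(a) gives
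$$\mathbb E\big[1_{\mathcal G}\|(\mathcal E^0_\theta-\mathcal E)B\|_F\big]\lesssim\eta\sqrt{d_\gamma/s}\,\|B\|_F\le\sqrt{d_\gamma/(sg)}\,\|B\|_F .$$
Combine this with (18), the triangle inequality, and Markov's inequality. ∎

### C.2 Proof of Theorem 3

Keep $\theta=1-d_\gamma/s$, $N=sg$, and $\eta=1/N$. Writing $\phi$ in terms of the eigenvalues of $\tilde H$ shows that, on $[\frac12,1]$,
$$1-\phi(\vartheta)\le2(1-\phi(\theta)),\qquad 0\le\phi'(\vartheta)\le\frac{1-\phi(\vartheta)}\vartheta\le4(1-\phi(\theta)).$$
If $\phi(\theta)\ge\frac78$, then $\phi$ maps $[\frac12,1]$ into itself with Lipschitz constant at most $\frac12$. In that case $|\hat\theta-\theta|\le2|\phi(\theta)-\theta|$. Otherwise $|\phi(\theta)-\theta|\ge\frac1{16}$, while $|\hat\theta-\theta|\le\frac12$. In both cases,
$$|\hat\theta-\theta|\le8|\phi(\theta)-\theta| .$$

On $\mathcal G$ we have $\phi(\theta)=1-\operatorname{tr}(ZQ^0_\theta Z^T)/s$ and $0\preceq Q^0_\theta-Q\preceq C\eta Q$. Hence $|\phi(\theta)-\tau|\lesssim\eta$. Theorem 6(c) now gives $\|1_{\mathcal G}(\hat\theta-\theta)\|_{L^2}\lesssim\delta$.

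Also on $\mathcal G$,
$$\mathcal E^0_{\hat\theta}-\mathcal E^0_\theta=-(\hat\theta-\theta)\,Q^0_{\hat\theta}\,(A^T+\Lambda\mathcal E^0_\theta),\qquad \|Q^0_{\hat\theta}\|\le20 .$$
Cauchy–Schwarz and Theorem 6(a) yield
$$\mathbb E\big[1_{\mathcal G}\|(\mathcal E^0_{\hat\theta}-\mathcal E^0_\theta)B\|_F\big]\lesssim\delta\|B\|_F .$$
Add this term in the last step of Section C.1. ∎

## Appendix D. Lower Bounds for Model Averaging: Proofs

We prove Theorem 4.

**The example.** Take $n=d$, $n\gamma=1$, $X=\operatorname{diag}(1,\sqrt2,1,\dots,1)$, and $Y=e_1+e_2$. Then $\beta=2/3$, $nf(W^\star)=5/6$, and $H\succeq I$. Put
$$c_j=X_{jj}^2,\qquad K=XSS^TX+\theta I,\qquad \Omega=\theta K^{-1},\qquad \Omega^\star=(X^2+I)^{-1}.$$
The errors of the two estimators are
$$W^{\rm h}-W^\star=(\Omega-\Omega^\star)XY,\qquad W^{\rm c}-W^\star=-(\Omega-\Omega^\star)X^{-1}Y .$$
A Schur complement gives
$$\Omega_{ii}=\frac1{1+c_iT_i},\qquad T_i=\mathbf s_i^T\Big(\theta I+\sum_{j\ne i}c_j\mathbf s_j\mathbf s_j^T\Big)^{-1}\mathbf s_i .$$
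For $i=1,2$, define
$$\psi_i(t)=\frac{(1+c_i)(1-t)}{1+c_it},\qquad \Psi_i=\mathbb E\,\psi_i(T_i).$$
Then $\mathbb E\Omega_{ii}-\Omega^\star_{ii}=c_i(1+c_i)^{-2}\Psi_i$. On $[0,\infty)$, each $\psi_i$ is convex, decreasing, and $9$-Lipschitz, with $\psi_i(1)=0$ and $\psi_i'(1)=-1$.

Negating one row of $S$ conjugates $\Omega$ by a diagonal sign matrix. So $\mathbb E\Omega$ and $\mathbb E\Omega^2$ are diagonal. Splitting the error into squared bias and variance gives, for both estimators,
$$\frac{\mathbb Ef(\overline W)-f(W^\star)}{f(W^\star)}\gtrsim\Psi_1^2+\Psi_2^2+\frac1g\sum_{j\ne1}\mathbb E\,\Omega_{j1}^2 . \tag{19}$$

**Extreme scales.** Let $\Sigma=\sum_{j\ne1}c_j\mathbf s_j\mathbf s_j^T$. Then $\operatorname{tr}\Sigma=d$ and $\mathbb E\operatorname{tr}\Sigma^2\le3d$.

If $\theta>2$, then $T_1\le\frac12$ and $\Psi_1\ge\frac23$. If $\theta<\frac12$, then $T_1\ge2-4\mathbf s_1^T\Sigma\mathbf s_1$, so $\Psi_1\le-\frac23+36d/s\le-\frac13$. In either case (19) proves the theorem. From now on $\theta\in[\frac12,2]$, so $T_i\le2$.

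**The term $d/(sg)$.** By Cauchy–Schwarz,
$$\mathbb E(1-\theta T_1)=\frac1s\mathbb E\operatorname{tr}\big[\Sigma(\theta I+\Sigma)^{-1}\big]\ge\frac{d^2}{s\,\mathbb E\operatorname{tr}(\theta\Sigma+\Sigma^2)}\ge\frac d{5s}. \tag{20}$$
The identity $(K\Omega)_{11}=\theta$ reads
$$\sum_{j\ne1}K_{1j}\Omega_{j1}=-\frac{1-\theta T_1}{1+T_1}.$$
Here $1-\theta T_1\ge0$ and $\sum_{j\ne1}\mathbb EK_{1j}^2=d/s$. A second application of Cauchy–Schwarz gives $\sum_{j\ne1}\mathbb E\Omega_{j1}^2\gtrsim d/s$.

When $\theta=1$, convexity and (20) give $\Psi_1\ge\mathbb E(1-T_1)\ge d/(5s)$. This proves the last assertion of the theorem.

**The term $d^2/(k^4s^2)$.** Let $B=(\theta I+\sum_{j\ge3}\mathbf s_j\mathbf s_j^T)^{-1}$ and $T=\mathbf x^TB\mathbf x$. For $i=1,2$, the Sherman–Morrison formula gives
$$0\le\mathbf s_i^TB\mathbf s_i-T_i\le2(\mathbf s_1^TB\mathbf s_2)^2 .$$
The right side has mean at most $8/s$. Therefore
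$$\Psi_2-\Psi_1=\mathbb E\frac{(1-T)^2}{(1+T)(1+2T)}+O(1/s)\ge\tfrac1{15}\,\mathbb E\operatorname{Var}(T\mid\mathbf x)-O(1/s). \tag{21}$$

Condition on $\mathbf x$. For $j\ge3$, let $B_j$ be $B$ with the $j$-th summand omitted, and let
$$\nu_j=\mathbb E\Big[\frac{(\mathbf x^TB_j\mathbf s_j)^2}{1+\mathbf s_j^TB_j\mathbf s_j}\,\Big|\,\mathbf s_j\Big].$$
Then $\mathbb E[T\mid\mathbf s_j]$ is a constant minus $\nu_j$. The centered projections onto different rows are orthogonal, so $\operatorname{Var}(T)\ge\sum_{j\ge3}\operatorname{Var}(\nu_j)$.

By the symmetry used in Lemma 10, $\mathbb EB_j$ is a multiple of $I$. By Jensen's inequality, the multiple is at least $1/(\theta+d/s)\ge\frac13$. The denominator in $\nu_j$ is at most $3$, so Jensen's inequality also gives $\nu_j\ge(\mathbf x^T\mathbf s_j)^2/27$. Moreover $\mathbb E\nu_j\le4/s$. Using (3) and $\|\mathbf x\|_4^4=1/k$,
$$\operatorname{Var}(T\mid\mathbf x)\ge(d-2)\Big(\frac1{729\,k^2s}-\frac{16}{s^2}\Big).$$
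By (21), there is an absolute constant $C'$ such that $|\Psi_1|+|\Psi_2|\gtrsim d/(k^2s)\ge1/s$ whenever $d\ge C'k^2$.

**The term $1/s^2$.** Use the example with two features, and let $\rho=\mathbf s_1^T\mathbf s_2$. Then $\mathbb E\rho^2=1/s$ and $\mathbb E\rho^4\le3\kappa$, and
$$T_1=\frac1\theta\Big(1-\frac{2\rho^2}{\theta+2}\Big),\qquad T_2=\frac1\theta\Big(1-\frac{\rho^2}{\theta+1}\Big).$$
If $|\Psi_1|>1/s$, we are done. Otherwise $|\psi_1(1/\theta)|\lesssim1/s$, so $|\theta-1|\lesssim1/s$ and $\mathbb E(1-T_i)^2\lesssim\kappa$. Since $\psi_i(t)=1-t+O((1-t)^2)$,
$$\Psi_1-\Psi_2=\mathbb E(T_2-T_1)+O(\kappa)=\frac1{6s}+O(\kappa).$$
For $k\ge C$, the right side is at least $1/(12s)$.

**Combining the cases.** If $d\ge C'k^2$, the example with $d$ features gives all three terms. Otherwise $d^2/(k^4s^2)\lesssim1/s^2$. In that case, use the example with $d$ features if $d/(sg)\ge1/s^2$, and the example with two features if not. ∎
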